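# Federated Learning Can Find Its Friends with About $\log\binom nG$ Loss Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative Federated Learning, a target client receives stochastic gradients from $n$ clients. An unknown set of $G$ friends shares its data distribution, and the other clients are arbitrary. MeritFed converges as fast as SGD run on the friends, provided that in every round the target loss is globally minimized over the aggregation weights. We remove this hypothesis. Our polynomial-time method attains the same round complexity in expectation and trusts no client's gradient. For smooth non-convex problems it evaluates the target loss only $O((G+\log(1/\varepsilon))\log(en/G))$ times over the whole run. More generally, each unit of speedup costs $O(\log(en/G))$ loss values, and this cost is paid again whenever the set of friends may change. In an explicit range of parameters we prove a matching lower bound for all randomized methods, even with exact loss values and one trusted client. We prove analogous bounds under the Polyak–Łojasiewicz condition.

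## 1 Introduction

In Federated Learning (FL), a server trains a model from the updates of clients who keep their data to themselves. When the model is meant for one particular client, only some of these updates help. The rest come from unrelated distributions or from adversaries, and the server is not told which are which.

**Learning from unknown friends.** Tupitsa, Horváth, Takáč and Gorbunov [1] proposed MeritFed for this problem. It moves from $x^t$ to $x^t-\gamma\sum_iw_ig_i$, where $g_1,\dots,g_n$ are the received vectors. The weights $w$ minimize the target loss $f$ of the new point over the simplex, up to an error $\delta_{\rm aux}$. Suppose that $f$ is $L$-smooth, $f(x^0)-f^*\le\Delta$, and $G$ clients send unbiased gradients of variance at most $\sigma^2$. The main theorem of [1] states that for $\gamma\le1/(2L)$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}{G}+\frac{2\delta_{\rm aux}}{\gamma}.$$

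With a tuned stepsize and $\delta_{\rm aux}\lesssim\gamma\varepsilon$, the right-hand side is at most $\varepsilon$ after

$$T=O\Big(\frac{L\Delta}{\varepsilon}+\frac{L\Delta\sigma^2}{G\varepsilon^2}\Big)\tag{1}$$

rounds. This is the complexity of SGD with known friends.

**The price of finding them.** The theorem presupposes that a non-convex problem in $n$ variables is solved globally in each of these rounds. Mini-batching would still leave order $L\Delta/\varepsilon$ such problems. We ask how often the target loss really has to be consulted, and show that a number of evaluations logarithmic in $1/\varepsilon$ suffices.

### 1.1 Setup

The target client wants to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)],\qquad f(x^0)-f^*\le\Delta .$$

In a *round*, the server broadcasts a point and each of the $n$ clients returns one vector. An unknown set $\mathcal G$ of $G$ *friends* returns stochastic gradients of $f$. The other messages may depend on $f$, on the whole past and on the friends' current messages, but not on future randomness. No client is known to be a friend.

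Between rounds, the server may ask the target for a *loss value* $\tilde f(z)$ at a point $z$ of its choice. Here $\tilde f$ is a fixed function with $|\tilde f-f|\le\delta$, such as an accurate validation loss. We count rounds and loss values. Throughout,

$$\Lambda=\log(en/G),\qquad r=\min\{n,d\}.$$

For $G\le n/2$ we have $G\Lambda\asymp\log\binom nG$. All implicit constants are absolute.

### 1.2 Contribution

- **New method: MeritAudit.** The server follows its current weights without checking individual steps. When a stretch of steps fails to lower the loss, it locates one bad step and corrects the weights using one loss comparison. No auxiliary problem is solved, and the target computes no gradients.

- **The rates of MeritFed from few loss values.** MeritAudit attains (1) with $O((G+\log(L\Delta/\varepsilon))\Lambda)$ loss values in total (Theorem 3.4). Under the Polyak–Łojasiewicz (PŁ) condition it also avoids the logarithmic factor that the constant-stepsize bound of [1] places on the variance term.

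- **A tight price for speedup.** An $m$-fold speedup costs about $m\Lambda$ loss values for each period in which the friends stay fixed (Theorem 3.5). Theorem 4.1 gives a matching lower bound in an explicit range. There, full speedup costs $\Theta(\log\binom nG)$ values *in total* for fixed friends, and $\Theta(\log\binom nG)$ values *per round* if the friends can change in every round.

### 1.3 Related work

**Aggregation by loss values.** The closest works are MeritFed [1] and AutoBant [2]. AutoBant solves the same auxiliary problem on a trial loss and lets the honest set change in every round. Zeno [3] and Bant [2] score each received vector by its effect on such a loss. All of these evaluate the loss in every iteration. We know of no published bound logarithmic in $1/\varepsilon$ on the number of evaluations, and of no lower bound on this number.

**Trusted gradients.** FLTrust [4] compares the messages with a trusted gradient, and Shestakov et al. [5] combine a trusted objective with random sketches. Philippenko et al. [6] and Kiselman and Levy [7] learn weights online from the target's gradients. The latter obtain linear speedup up to a regret term of order $n\log T$, for bounded gradients and stationary biases. Learning from untrusted data with a small verified sample was formalized by Charikar et al. [8]. Theorem 4.1 shows that one trusted gradient per round cannot in general replace loss values.

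**Techniques.** Our weight update is a mistake-driven multiplicative rule in the tradition of Winnow [9], with a second-order correction as in [10]. Paying for feedback only at random steps comes from label-efficient prediction [11]. Signs of Gaussian measurements come from one-bit compressed sensing [12], and Gaussian finite differences from [13]. Bisection of a faulty trajectory is familiar from refereed delegation of computation [14].

**Lower bounds.** Our hard function adapts the chain constructions of Carmon et al. [15] and Arjevani et al. [16]. For PŁ lower bounds see [17, 18, 19]. These works bound the number of gradient queries, and part (a) of Theorem 4.1 is a version of such bounds for our model. The new statement is part (b), which bounds the number of loss values.

## 2 MeritAudit: Learning the Weights from Occasional Audits

Uniform weights on $\mathcal G$ are good at every point, so the weights need not be recomputed in each round. Their relative entropy with respect to uniform weights on all clients is $\log(n/G)$. When we aim for speedup $m$, each audit of a failure reduces this relative entropy by about $1/m$ on average. Hence only about $m\Lambda$ failures can occur.

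### 2.1 The Proposed Method

The parameters are an accuracy $\rho>0$, a speedup $m\in[1,G]$, and positive integers $B$, $M$ and $h\le M$. Put $\gamma=\rho/(16L)$ and $A=\lceil C_1m\Lambda\rceil$, where $C_1$ is a large absolute constant. Set

$$(N,\ell,q)=\begin{cases}(A,\ \lfloor h/A\rfloor,\ 1)&\text{if }h\ge A,\\ (h,\ 1,\ \lceil A/h\rceil)&\text{otherwise.}\end{cases}$$

Then $A\le Nq\le2A$ and $h/2\le N\ell\le h$.

**Batches.** To collect a *batch* at $z$, the server broadcasts $z$ for $B$ rounds. It averages the messages of client $i$ into $y_i$ and forms

$$a_i=\frac{y_i}{\sqrt{m^2\rho^2+\|y_i\|^2}}.$$

**Probes.** A *probe* of this batch draws a standard Gaussian vector $u$ in the span of $y_1,\dots,y_n$ and computes

$$\hat\partial_u=\frac{\|u\|}{\tau}\Big(\tilde f\big(z+\tau u/\|u\|\big)-\tilde f(z)\Big),\qquad\tau=\frac{\rho}{40L\sqrt r}.$$

If $u=0$, then $\hat\partial_u=0$.

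> **Algorithm 1: MeritAudit**
>
> Set $x=x^0$ and repeat the following *block* until the stopping rule fires.
>
> 1. Set $w=(1/n,\dots,1/n)$.
> 2. Run $N$ *sessions*. A session makes at most $q$ *attempts*, each consisting of Lines 3–5.
> 3. Set $z_0=x$. For $t=0,\dots,\ell-1$, take a batch at $z_t$, let $p_t$ be the unit vector along $\sum_iw_ia_i$ (zero if this sum vanishes), and set $z_{t+1}=z_t-\gamma p_t$.
> 4. If $\tilde f(z_\ell)\le\tilde f(z_0)-\ell\gamma\rho/16$, the attempt *succeeds*: set $x=z_\ell$ and end the session.
> 5. Otherwise it *fails*: keep $x$ and audit the attempt.
>
> *Reuse.* If $q>1$, then $\ell=1$, and all attempts of a session share one batch.
>
> *Stopping rule.* After each newly collected batch, with probability $1/M$, make two independent probes of it. If both satisfy $|\hat\partial_u|\le8\rho$, return the point of this batch as $\hat x$.

### 2.2 The Audit in Line 5

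Define the *deficit* of step $t$ by

$$D_t=\tilde f(z_{t+1})-\tilde f(z_t)+\gamma\rho/8 .$$

The deficit of an interval is the sum over its steps, so it is determined by the loss values at its two ends. A failed attempt has total deficit greater than $\ell\gamma\rho/16$.

**Choosing a step.** With probability $1-1/(2m)$, choose $t$ uniformly. Otherwise use randomized bisection: split the current interval into two nearly equal halves, enter each half with probability proportional to the positive part of its deficit, and continue until one step remains. Uniform sampling finds frequent small mistakes. Bisection finds rare mistakes at points where the gradient is very large.

**Correcting the weights.** If $D_t\le0$, do nothing. Otherwise probe the batch at $z_t$, let $b\in\{\pm1\}$ be the sign of $\hat\partial_u$, and set

$$w_i\leftarrow\frac{w_i}{Z}\exp\Big(\frac{\langle bu-c_0p_t,\,a_i\rangle}{32}-\frac{\|a_i\|^2}{256}\Big),\qquad c_0=\sqrt{2/\pi},\tag{2}$$

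where $Z$ normalizes the weights to sum to one.

**Memory usage.** The server stores the $n\ell$ vectors of the current attempt. A step takes $O(nd)$ operations and a probe takes $O(n^2d)$.

## 3 Convergence Analysis

We use the assumptions of [1], with independence made explicit and with smoothness in its usual two-sided form, which finite differences require.

**Assumption 3.1.** Given the past, the friends' messages at a point $x$ are independent, have mean $\nabla f(x)$, and satisfy $\mathbb E\|g_i-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.2.** The gradient of $f$ is $L$-Lipschitz.

The last assumption is optional.

**Assumption 3.3 (PŁ).** For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

To treat both cases together, write

$$(K,V)=\Big(\frac{L\Delta}\varepsilon,\frac{\sigma^2}\varepsilon\Big)\ \text{ in the non-convex case},\qquad(K,V)=\Big(\frac L\mu,\frac{\sigma^2}{\mu\varepsilon}\Big)\ \text{ in the PŁ case}.$$

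The following is our main result. The proof and the parameter choices are in Appendix A.

**Theorem 3.4.** There is an absolute constant $c>0$ such that the following holds under Assumptions 3.1 and 3.2, for every $m\in[1,G]$.

(i) If $\varepsilon\le L\Delta$ and $\delta\le c\varepsilon/(rL)$, then MeritAudit returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. In expectation it uses

$$O\Big(K+\frac{KV}m\Big)\text{ rounds}\qquad\text{and}\qquad O\big((m+\log K)\Lambda\big)\text{ loss values}.$$

(ii) Let Assumption 3.3 also hold, let $\varepsilon<\Delta$ and $\delta\le c\mu\varepsilon/(rL)$, and put $J=\lceil\log_2(\Delta/\varepsilon)\rceil$. Then $J$ consecutive runs of MeritAudit return $\hat x$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$. In expectation they use

$$O\Big(KJ+\frac{KV}m\Big)\text{ rounds}\qquad\text{and}\qquad O\big((m+J\log(2K))\Lambda\big)\text{ loss values}.$$

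With $m=G$, part (i) gives the complexity (1). The order $\varepsilon^{-2}$ global minimizations of [1] are replaced by order $\log(1/\varepsilon)$ evaluations. The required precision is of order $\varepsilon/r$, whereas [1] needs $\delta_{\rm aux}$ of order $\varepsilon^2$. In the PŁ case, tuning the bound of [1] gives $O((K+KV/G)J)$ rounds, so part (ii) saves a factor $J$ in the variance term.

A client may be useful only during part of the training. Suppose that time is divided into known *epochs* of $H$ rounds, each with its own unknown set of $G$ friends, fixed in advance. The case $H=1$ allows a change in every round, as in [2]. Fixed friends correspond to $H=\infty$.

**Theorem 3.5.** Let $T$ denote the relevant round bound in Theorem 3.4. With epochs of length $H$, that theorem remains true with the number of loss values multiplied by $1+T/H$. In the precision condition, $r$ becomes $\min\{d,n\max\{1,\lceil B/H\rceil\}\}$, where $B=O(1+V/m)$ is the largest batch length. In part (i), the term $\log K$ can be dropped whenever $\min\{H,T\}\le V\Lambda$.

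## 4 Lower Bound

We now allow exact loss values and tell the method that client 1 is always a friend. A randomized method is *successful* if it reaches accuracy $\varepsilon$ with probability at least $1/2$ on every instance of the relevant class, in every dimension. Accuracy means $\|\nabla f(\hat x)\|^2\le\varepsilon$ in the non-convex case and $f(\hat x)-f^*\le\varepsilon$ in the PŁ case.

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $K\ge C$, and in the PŁ case let $\Delta\ge C\varepsilon$. Suppose that a successful method uses at most $T$ rounds and $Q$ loss values, with epochs of length $H\le T$. For fixed friends, take $H=T$.

(a) Whatever $Q$ is, $T\ge c(K+KV/G)$.

(b) Let $m=KV/T$ be the speedup of the method. If

$$n\ge2G,\qquad m\ge C\big(1+G\sqrt{G/n}\big),\qquad V\Lambda\ge CH\log T,\tag{3}$$

then $Q\ge c\,m\Lambda\,T/H$.

The proof is in Appendix B. By Markov's inequality the theorem also applies, with different constants, to guarantees in expectation. Under (3), Theorems 3.5 and 4.1 therefore match up to constants in the non-convex case. In the PŁ case they match up to the terms containing $J$.

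For $n\ge G^3$, the second condition in (3) admits every speedup above a constant. It admits full speedup $m\asymp G$ as soon as $G$ and $n/G$ exceed constants. For $H=1$, the third condition holds for all small $\varepsilon$.

For fixed friends, the third condition reads $m\Lambda\ge CK\log T$. Taking $K$ constant and $V=G$ shows that, once $G$ and $n/G$ are large enough, a method attaining (1) for all parameter values needs $\Omega(\log\binom nG)$ loss values on some problems.

## 5 Conclusion

The guarantee of MeritFed does not require an auxiliary minimization in every round. About $\log\binom nG$ loss values, which is the description length of the set of friends, suffice for the whole run, up to an additive logarithmic term. In the worst case this many are needed.

There are several limitations. Our budgets hold in expectation, the constants are large, and we report no experiments. We count evaluations of an accurate loss and not the samples needed to compute them. We claim no optimality outside (3). In particular, for fixed friends and $K\gg G\Lambda$, fewer loss values may suffice. Our results also leave open whether the additive term $\Lambda\log K$ is necessary when no client is trusted.

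## References

[1] N. Tupitsa, S. Horváth, M. Takáč, E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050.

[2] G. Molodtsov, D. Medyakov, et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[3] C. Xie, O. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.

[4] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[5] A. Shestakov, V. Aletov, A. Beznosikov. On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989.

[6] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.

[7] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

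[8] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[10] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[11] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[12] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inf. Theory, 2013.

[13] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[14] R. Canetti, B. Riva, G. Rothblum. Practical delegation of computation using multiple servers. CCS, 2011.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

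[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[17] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[18] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[19] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

## Appendix A: Proofs of Theorems 3.4 and 3.5

The letter $C$ denotes absolute constants that may change between occurrences. Let $\theta\in(0,1]$ be a small absolute constant, fixed below. In Sections A.1 and A.2 we assume that:

- $\delta\le\rho^2/(6400rL)$;
- each block has a fixed set $\mathcal G$ of $G\ge m$ indices such that, in each batch and given the past, the vectors $y_i$, $i\in\mathcal G$, are independent and unbiased with variance at most $s^2\le\theta m\rho^2$.

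### A.1 One batch and one audit

For a batch at $z$, write

$$\nabla=\nabla f(z),\quad\alpha=\|\nabla\|,\quad\bar\alpha=\max\{\alpha,\rho\},\quad\eta=(m^2\rho^2+\alpha^2)^{-1/2}.$$

Note that $\eta\rho\le1/m$ and $\eta\alpha\le1$. For $i\in\mathcal G$ put $\xi_i=y_i-\nabla$ and $X_i=a_i-\eta\nabla$. Let $\bar\xi$ and $\bar X$ be their averages over $\mathcal G$, and define

$$R=\eta\|\bar\xi\|+2\|\bar X\|+\frac1G\sum_{i\in\mathcal G}\|X_i\|^2,\qquad Y=\frac{10}m\mathbf 1\{\alpha\le\rho\}+\frac{40R^2}{\eta\rho}.$$

Let $P$ be the orthogonal projection onto the span of the batch. This span contains $\nabla+\bar\xi$. Together with smoothness and the choice of $\tau$, this gives

$$\|\nabla-P\nabla\|\le\|\bar\xi\|,\qquad|\hat\partial_u-\langle u,\nabla\rangle|\le\Big(\frac{L\tau}2+\frac{2\delta}\tau\Big)\|u\|\le\zeta\|u\|,\tag{4}$$

where $\zeta=\rho/(40\sqrt r)$. In particular, $\zeta\,\mathbb E\|u\|\le\rho/40$.

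**Lemma A.1.** Conditionally on the past before a batch is collected:

(i) $\mathbb EY\le\frac{10}m\mathbf 1\{\alpha\le\rho\}+\frac{C\theta}m$.

(ii) If the stopping test is run, it accepts with probability at most $290\rho^2/\alpha^2$. When $\alpha\le\rho$, it accepts with probability at least $3/4$.

*Proof.* (i) Let $\mathsf n(v)=v/\|v\|$. For nonzero $v$ and $v+e$,

$$\|\mathsf n(v+e)-\mathsf n(v)\|\le\frac{2\|e\|}{\|v\|},\qquad\|\mathsf n(v+e)-\mathsf n(v)-\mathsf n'(v)e\|\le\frac{C\|e\|^2}{\|v\|^2}.$$

The first bound follows from the triangle inequality. The second follows from Taylor's theorem if $\|e\|\le\|v\|/2$, and from the first bound otherwise.

Apply both with $v=(\nabla,m\rho)$ and $e=(\xi_i,0)$ in $\mathbb R^{d+1}$. We obtain $\|X_i\|\le2\min\{1,\eta\|\xi_i\|\}$ and $\|\mathbb EX_i\|\le C\eta^2s^2$. Hence $\mathbb E\|X_i\|^2\le4\eta^2s^2$ and $\mathbb E\|X_i\|^4\le16\eta^2s^2$. By independence,

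$$\mathbb ER^2\le C\eta^2\Big(\frac{s^2}G+\eta^2s^4\Big)\le C\theta\eta^2\rho^2 .$$

Now use $\eta\rho\le1/m$.

(ii) If $\alpha\le\rho$, then (4) gives $\mathbb E|\hat\partial_u|\le c_0\rho+\rho/40\le\rho$. So each probe exceeds $8\rho$ with probability at most $1/8$.

For the upper bound, fix the batch and put $\alpha'=\|P\nabla\|$. If $\alpha'\ge2\zeta$, write $u=\chi P\nabla/\alpha'+u^\perp$, where $\chi$ is standard normal and independent of $u^\perp$. By (4), the event $|\hat\partial_u|\le8\rho$ implies

$$|\chi|\le2(8\rho+\zeta\|u^\perp\|)/\alpha',$$

which has probability at most $17\rho/\alpha'$. This bound is trivial if $\alpha'<2\zeta$. The two probes are independent and $\alpha^2\le\alpha'^2+\|\bar\xi\|^2$, so

$$\alpha^2\,\mathbb P(\text{accept}\mid\text{batch})\le289\rho^2+\|\bar\xi\|^2.$$

Finally, $\mathbb E\|\bar\xi\|^2\le s^2/G\le\rho^2$. ∎

Define the potential

$$\Phi(w)=\frac1G\sum_{i\in\mathcal G}\log\frac1{Gw_i}.$$

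It is nonnegative by Jensen's inequality, and it is at most $\Lambda$ at the start of a block.

**Lemma A.2.** Let an audit change $w$ to $w^+$, and let $Y_t$ be the value of $Y$ for the batch at $z_t$. Conditionally on everything before the audit,

$$32\,\mathbb E[\Phi(w)-\Phi(w^+)]\ge\frac1{480m}-\frac1\ell\sum_{t<\ell}Y_t .$$

*Proof.* Since $L\gamma^2/2=\gamma\rho/32$ and $2\delta\le\gamma\rho/32$, smoothness gives

$$D_t\le\gamma\big(\rho/4-\langle\nabla_t,p_t\rangle\big)\le\tfrac54\gamma\bar\alpha_t.\tag{5}$$

*Step 1: the normalizer.* Fix a selected step with $D_t>0$ and drop the index $t$. Put $\nu=\mathbb E[bu]$ and $U=\nu-c_0p$. For any unit vector $e$ we have $\langle\nu,e\rangle\le\mathbb E|\langle u,e\rangle|\le c_0$. Thus $\|\nu\|\le c_0$ and $\|U\|\le1.6$.

Let $\lambda=1/32$. The inequality $e^x\le1+x+(e^x+e^{-x}-2)$ yields

$$\mathbb Ee^{\lambda b\langle u,a_i\rangle}\le1+\lambda\langle\nu,a_i\rangle+2\big(e^{\lambda^2\|a_i\|^2/2}-1\big)\le\exp\big(\lambda\langle\nu,a_i\rangle+1.3\lambda^2\|a_i\|^2\big).$$

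Put $x_i=\lambda\langle U,a_i\rangle$, so that $|x_i|\le1/2$ and $x_i^2\le2.56\lambda^2\|a_i\|^2$. The penalty in (2) is $4\lambda^2\|a_i\|^2$. Hence the exponential in (2) has expectation at most $e^{x_i-x_i^2}\le1+x_i$. With $a_w=\sum_iw_ia_i$,

$$\mathbb EZ\le1+\lambda\big(\langle\nu,a_w\rangle-c_0\|a_w\|\big)\le1,$$

and so $\mathbb E\log Z\le0$.

*Step 2: the friends' gain.* By (5), $\langle\nabla,p\rangle<\rho/4$. By (4),

$$\langle\nu,\nabla\rangle\ge\mathbb E|\langle u,\nabla\rangle|-2\zeta\mathbb E\|u\|\ge c_0(\alpha-\|\bar\xi\|)-\rho/20 .$$

Therefore $\langle U,\nabla\rangle\ge\frac34\alpha-\frac14\rho-\|\bar\xi\|$. Also $\|a_i\|^2\le2\eta\alpha+2\|X_i\|^2$ for $i\in\mathcal G$. Given the selected step, Step 1 now implies

$$\begin{aligned}32\,\mathbb E[\Phi(w)-\Phi(w^+)]&\ge\frac1G\sum_{i\in\mathcal G}\Big(\langle U,a_i\rangle-\frac{\|a_i\|^2}8\Big)\ge\eta\Big(\frac\alpha2-\frac\rho4\Big)-R\\&\ge\frac{\eta\bar\alpha}8-\frac{\mathbf 1\{\alpha\le\rho\}}{2m}-\frac{2R^2}{\eta\bar\alpha}.\end{aligned}\tag{6}$$

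The last line uses $\frac\alpha2-\frac\rho4\ge\frac{\bar\alpha}4-\frac\rho2\mathbf 1\{\alpha\le\rho\}$ and $R\le\frac{\eta\bar\alpha}8+\frac{2R^2}{\eta\bar\alpha}$.

*Step 3: the choice of step.* Let $\beta_t$ be the probability that bisection ends at $t$. It always ends at a step with $D_t>0$. The positive parts of the deficits of two halves sum to at least the deficit of their union. Telescoping along the bisection and using (5),

$$\beta_t\le\frac{(D_t)_+}{\sum_{t'}D_{t'}}\le\frac{20\bar\alpha_t}{\ell\rho}.$$

The overall selection probability $\pi_t$ therefore satisfies

$$\max\Big\{\frac{\beta_t}{2m},\frac1{2\ell}\Big\}\le\pi_t\le\frac{20\bar\alpha_t}{\ell\rho}.$$

We have $\eta_t\bar\alpha_t\ge2^{-1/2}\min\{1,\bar\alpha_t/(m\rho)\}$. Use the first lower bound on $\pi_t$ if $\bar\alpha_t\ge m\rho$, and the second otherwise. In both cases $\pi_t\eta_t\bar\alpha_t\ge\beta_t/(60m)$.

Multiply (6) by $\pi_t$ and sum over the steps with $D_t>0$. The positive terms sum to at least $1/(480m)$. By the upper bound on $\pi_t$, the subtracted terms sum to at most $\ell^{-1}\sum_tY_t$. ∎

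### A.2 The whole run

**Proposition A.3.** Let $x^0$ be possibly random with $\mathbb Ef(x^0)-f^*\le\Delta$, and let $M=\lceil L\Delta/\rho^2\rceil$. For suitable absolute constants $\theta$, $C_1$ and $C_0\ge1$, Algorithm 1 stops almost surely and $\mathbb E\|\nabla f(\hat x)\|^2\le C_0\rho^2$. In expectation it starts $O(M/h)$ blocks and uses $O\big(\frac Mh(m+\log\ell)\Lambda\big)$ loss values.

*Proof.* First truncate the run after a fixed number of blocks. Let $S$ be the number of blocks started, and let $F_+$ and $F_-$ be the numbers of successful and failed attempts. Let $I$ be the number of batches collected at points with $\alpha\le\rho$.

A success lowers $f(x)$ by at least $\ell\gamma\rho/16-2\delta\ge\ell\rho^2/(512L)$, and $x$ changes only at successes. Thus $\mathbb EF_+\le512M/\ell$. By Lemma A.1(ii), each batch counted by $I$ stops the run with probability at least $3/(4M)$. Thus $\mathbb EI\le2M$.

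The total decrease of $\Phi$ within a block is at most $\Lambda$. There are at most $N\ell S$ batches, and each belongs to at most $q$ attempts. Whether a batch is collected is decided before its noise is drawn. Summing Lemma A.2 over the audits and Lemma A.1(i) over the batches gives

$$32\Lambda\,\mathbb ES\ge\frac{\mathbb EF_-}{480m}-\frac q\ell\Big(\frac{10}m\,\mathbb EI+\frac{C\theta}mN\ell\,\mathbb ES\Big).$$

Since $Nq\ge C_1m\Lambda$, a large $C_1$ and a small $\theta$ yield

$$\frac{\mathbb EF_-}{Nq}\le\frac12\,\mathbb ES+\frac{9600M}{N\ell}.$$

Every completed session contains a success or $q$ failures, so $N(S-1)\le F_++F_-/q$. Together with $N\ell\ge h/2$ and $h\le M$, this gives $\mathbb ES\le CM/h$. The bound does not depend on the truncation, so monotone convergence extends it to the full run.

The expected number of batches is at most $h\,\mathbb ES\le CM$. By Lemma A.1(ii), each contributes at most $290\rho^2/M$ to $\mathbb E\|\nabla f(\hat x)\|^2$. This proves the accuracy bound. It also shows that the expected number of stopping tests is $O(1)$.

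Finally, a block has at most $2A$ attempts, and each uses $O(1+(\log\ell)/m)$ loss values in expectation. ∎

### A.3 Choice of parameters

**Proof of Theorem 3.4.** For (i), take

$$\rho^2=\varepsilon/C_0,\qquad B=1+\Big\lfloor\frac{\sigma^2}{\theta m\rho^2}\Big\rfloor,\qquad h=M=\Big\lceil\frac{L\Delta}{\rho^2}\Big\rceil .$$

Then $s^2=\sigma^2/B\le\theta m\rho^2$ and $\ell\le M=O(K)$. A block takes at most $hB$ rounds, so Proposition A.3 gives the claim. The claim also holds for a random start whose expected gap is at most $\Delta$.

For (ii), run stages $j=J-1,\dots,0$, each started from the previous output. Stage $j$ applies (i) with initial gap $2^{j+1}\varepsilon$, squared-gradient accuracy $2^{j+1}\mu\varepsilon$, and speedup $m_j=\max\{1,2^{-j/2}m\}$. By the PŁ condition, its output has expected gap at most $2^j\varepsilon$. Since $2^jm_j\ge2^{j/2}m$, the stage uses $O(K+2^{-j/2}KV/m)$ rounds and $O((m_j+\log K)\Lambda)$ loss values in expectation. Summing over $j$ finishes the proof. ∎

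**Proof of Theorem 3.5.** It suffices to treat (i), because (ii) follows by the same stages. Keep $\rho$, $B$ and $M$ as above, so that $MB=O(T)$.

Suppose that $H\ge B$, and take $h=\min\{M,\lfloor H/B\rfloor\}$. If fewer than $hB$ rounds remain in the current epoch when a block is due, wait for the next epoch. Each block then has fixed friends and costs at most $2hB$ rounds. Since $M/h=O(1+T/H)$, Proposition A.3 gives both bounds. If $\min\{H,T\}\le V\Lambda$, then $hB=O(V\Lambda)$ and $B\ge V/m$. Hence $h=O(m\Lambda)$ and $\ell=O(1)$.

Suppose that $H<B$, and put $k=\lceil B/H\rceil$. Let a batch span $k$ whole epochs. Treat each pair (client, epoch) as a separate client, whose vector is its average over that epoch. This replaces $(n,G,m)$ by $(kn,kG,km)$ and leaves $\Lambda$ unchanged. The variance is at most $\sigma^2/H\le\theta km\rho^2$.

Take $h=1$, so that $\ell=1$. Proposition A.3 gives $O(MkH)=O(T)$ rounds and $O(Mkm\Lambda)=O(m\Lambda T/H)$ loss values. Friends from different epochs may be only conditionally independent, but this does not affect Lemma A.1: its bounds on $\xi_i$, $X_i$ and $\|X_i\|^2$ hold given the earlier epochs, and the conditionally centered terms are orthogonal. ∎

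## Appendix B: Proof of Theorem 4.1

### B.1 The hard function

Fix a smooth nonincreasing function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth function $\phi:\mathbb R\to[0,6]$ with $0\le\phi'\le1$ that equals $t+3$ on $[-2,2]$ and has $\phi'=0$ outside $[-3,3]$.

Let $v_1,\dots,v_{2k}$ be unit vectors in $\mathbb R^D$. For $x=(x_1,\dots,x_{2k})\in(\mathbb R^D)^{2k}$, put $A_0=1$ and $A_j=\psi(\|x_j-v_j\|)$, and define

$$F(x)=\sum_{j=1}^{2k}\Big[\frac{\|x_j\|^2}2+\frac72-A_{j-1}\,\phi(\langle v_j,x_j\rangle)\Big].$$

The *progress* $p(x)$ is the largest $j$ with $\|x_j-v_j\|<1/2$, or $0$ if there is none. The $j$-th component of the gradient is

$$\nabla_jF=x_j-A_{j-1}\phi'(\langle v_j,x_j\rangle)v_j+c_j(x_j-v_j),\tag{7}$$

where $c_{2k}=0$ and, for $j<2k$,

$$c_j=-\phi(\langle v_{j+1},x_{j+1}\rangle)\,\frac{\psi'(\|x_j-v_j\|)}{\|x_j-v_j\|}.$$

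Each $c_j$ lies in $[0,C]$ and vanishes unless $1/4<\|x_j-v_j\|<1/2$.

**Lemma B.1.** For an absolute constant $C_2$, the function $F$ is $C_2$-smooth, $\min F=0$, $F(0)\le7k$, and $F\le C_2k\|\nabla F\|^2$. If $p(x)\le k$, then $\|\nabla F(x)\|\ge1/4$ and $F(x)\ge k/8$.

*Proof.* Each summand has a Hessian bounded by an absolute constant, and each $x_j$ occurs in at most two summands. This gives smoothness.

We have $\phi(t)\le t+3$ for $t\ge-2$ and $\phi(t)\le1$ otherwise. Hence the $j$-th summand is at least $\frac12\min\{\|x_j-v_j\|^2,1\}$. Since $F(v_1,\dots,v_{2k})=0$, the claims about $\min F$ and $F\ge k/8$ follow. Clearly $F(0)\le7k$.

If $\|x_j-v_j\|\le1/4$ for all $j$, then $F=\frac12\sum_j\|x_j-v_j\|^2=\frac12\|\nabla F\|^2$. Otherwise let $j$ be the first index violating this, so that $A_{j-1}=1$.

- If $|\langle v_j,x_j\rangle|\le2$, then $\nabla_jF=(1+c_j)(x_j-v_j)$.
- If not, then $c_j=0$ and $\|\nabla_jF\|\ge\|x_j\|-1\ge1$.

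In both cases $\|\nabla F\|\ge1/4$. Moreover, (7) gives $\|\nabla_iF-x_i\|\le C$ for all $i$. Therefore

$$F\le\tfrac12\|x\|^2+7k\le\|\nabla F\|^2+Ck\le C_2k\|\nabla F\|^2 .\qquad∎$$

Take $x^0=0$ and $f(x)=\frac{C_2b^2}LF\big(\frac{Lx}{C_2b}\big)$ for a scale $b>0$. This function is $L$-smooth, with gradient $b\nabla F$ at the rescaled point.

- In the non-convex case, choose $b^2=32\varepsilon$ and $k=\lfloor L\Delta/(7C_2b^2)\rfloor$.
- In the PŁ case, choose $k=\lfloor L/(2C_2^2\mu)\rfloor$ and $b^2=16L\varepsilon/(C_2k)$. Then $f$ satisfies Assumption 3.3 and $f(0)\le112\varepsilon\le\Delta$.

In both cases $k\ge2$, $k\asymp K$ and $V':=\sigma^2/b^2\asymp V$. We work from now on with $F$ and variance bound $V'$. By Lemma B.1, reaching accuracy $\varepsilon$ requires $p(\hat x)>k$.

### B.2 The clients

Draw $v_1,\dots,v_{2k}$ independently and uniformly from the sphere. At a point $x$ with progress $p$, we have $A_j=c_j=0$ for $j>p$. Let $g^0(x)$ be obtained from (7) by keeping these zeros and replacing $v_{p+1}$ by $0$. If $p=2k$, put $g^0=\nabla F$. Then:

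- $g^0(x)$ is determined by $x,p,v_1,\dots,v_p$;
- $F(x)$ is determined by these and by $\langle v_{p+1},x_{p+1}\rangle$;
- $\nabla F(x)-g^0(x)$ is supported on components $p$ and $p+1$, and its norm is at most an absolute constant $C_3$.

Friends send $\nabla F(x)$ plus noise, and the other clients send $g^0(x)$ plus noise. The noises are independent centered Gaussians, with variance $V'/(2D)$ in each coordinate of components $p$ and $p+1$, where these exist. Assumption 3.1 holds. For $V'>0$, the squared distance between the two means, divided by the variance per coordinate, is at most

$$\beta=2C_3^2D/V'.$$

If $V'=0$, only the bound $T\ge k$ below is needed.

Let $s=\lfloor n/G\rfloor$, and fix $G-1$ disjoint groups of $s$ clients, none containing client 1. In each epoch, the friends are client 1 and one uniformly random member of each group, all chosen independently. By averaging, it suffices to show that the method succeeds with probability below $1/2$ on this random instance.

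Let $\mathbb P$ be the joint law of the vectors $v_j$, the method's random seed and the transcript. Let $\mathbb P_0$ be the corresponding law when *all* clients send $g^0$ plus noise, while loss values are still answered by $F$.

**Lemma B.2.** We always have $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le TG\beta/2$. If $\beta H\le\frac14\log s$, then

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\beta\,(1+G/\sqrt s).$$

*Proof.* Condition on the $v_j$ and the seed. Loss values are then functions of the past and contribute nothing to the chain rule. Given the friends' identities, a round contributes at most $G\beta/2$. Convexity of KL gives the first bound.

For the second, client 1 contributes at most $\beta/2$ per round. Fix a round and a group, and let $i^*$ be the group's current friend. Let $\mathcal L_i$ be the likelihood ratio, friend against non-friend, of the earlier messages of client $i$ in this epoch. The likelihood factorizes over the groups. Hence, given the past, the current identities are independent across groups, and $i^*=i$ with probability $\pi_i=\mathcal L_i/\sum_{i'}\mathcal L_{i'}$.

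Relative to $\mathbb P_0$, the group's next messages have density $\sum_i\pi_i\lambda_i$. Under $\mathbb P_0$, the one-round ratios $\lambda_i$ are independent, with mean $1$ and variance at most $e^\beta-1$. Since $\mathrm{KL}\le\chi^2$, the group contributes at most

$$(e^\beta-1)\,\mathbb E\sum_i\pi_i^2=(e^\beta-1)\,\mathbb E\pi_{i^*}\le\frac{e^\beta-1}{s^2}\,\mathbb E\sum_i\frac{\mathcal L_{i^*}}{\mathcal L_i}.$$

Here expectations are under $\mathbb P$, and the last step is the inequality between the arithmetic and harmonic means.

Given the identities and the past, $\lambda_{i^*}$ and $1/\lambda_i$ are independent for $i\ne i^*$, and each has mean at most $e^\beta$. Thus $\mathbb E[\mathcal L_{i^*}/\mathcal L_i]\le e^{2\beta(H-1)}$. The group's contribution is at most $\beta e^{2\beta H}/s\le\beta/\sqrt s$. ∎

### B.3 Progress from loss values

**Lemma B.3.** Let $v$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge4$. If $y$ is computed from at most $D/4$ adaptive linear measurements of $v$, then $\Pr(\|y-v\|<1/2)\le e^{-D/14}$.

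*Proof.* Orthonormalize the measurements. Extend them to $l=\lfloor D/4\rfloor+1\le D/2$ adaptively chosen orthonormal directions whose span contains $y$. Given the earlier answers, the remaining part of $v$ is uniform on a sphere in the orthogonal complement of the earlier directions. By induction, the $l$ answers have the law of the first $l$ coordinates of $v$.

If $\|y-v\|<1/2$, the squares of these answers sum to more than $3/4$. For independent $X\sim\chi^2_l$ and $X'\sim\chi^2_{D-l}$, this has probability

$$\Pr(X>3X')\le\mathbb Ee^{(X-3X')/6}=(3/2)^{l/2}\,2^{-(D-l)/2}\le(3/4)^{D/4}\le e^{-D/14}.\qquad∎$$

Call the broadcast points, the points of loss evaluations and the output *queries*. There are at most $W=T+Q+1$ of them.

Let $\Pi_j$ be the run with the same randomness in which answers are computed as if $\|x_i-v_i\|\ge1/2$ for all $i\ge j$. That is, $A_i=c_i=0$ for $i\ge j$, and progress is computed from the indices below $j$. The run $\Pi_j$ does not involve $v_{j+1},\dots,v_{2k}$. It agrees with the true run up to and including the choice of the first query with progress at least $j$.

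A *jump* is a query with progress $i\ge2$ such that all earlier queries have progress at most $i-2$. Such a query also occurs in $\Pi_{i-1}$, which is independent of $v_i$. By Lemma B.3,

$$\mathbb P(\text{some jump})\le2kWe^{-D/14}.\tag{8}$$

Let $E$ be the event that no jump occurs and $p(\hat x)>k$. On $E$, for each $j\le k$, the first query with progress at least $j$ has progress exactly $j$.

**Lemma B.4.** Suppose that

$$D\ge320,\qquad Q\le kD/8,\qquad16kW\le e^{D/28},\qquad\mathrm{KL}(\mathbb P\|\mathbb P_0)\le kD/448 .$$

Then $\mathbb P(p(\hat x)>k)\le3/8$.

*Proof.* Work first under $\mathbb P_0$. In $\Pi_j$, the vector $v_j$ enters only through loss evaluations at points with progress $j-1$, and each of these is one linear measurement of $v_j$. Let $E_j$ be the event that some query of $\Pi_j$ has $\|x_j-v_j\|<1/2$ and is preceded by at most $D/4$ such evaluations.

Condition on the seed, the underlying standard Gaussians and $v_1,\dots,v_{j-1}$. By Lemma B.3 and a union bound over the queries, $E_j$ has conditional probability at most $We^{-D/14}$. It does not depend on the later vectors $v_i$. Hence any $l$ of these events hold together with probability at most $(We^{-D/14})^l$.

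Since $Q\le kD/8$, at least $k/2$ indices $j\le k$ have at most $D/4$ loss evaluations with progress $j-1$. On $E$, the event $E_j$ holds for each of them. Therefore

$$\mathbb P_0(E)\le2^k\big(We^{-D/14}\big)^{k/2}\le e^{-kD/56}.$$

Data processing gives

$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2,$$

so $\mathbb P(E)\le1/4$. By (8), a jump has probability at most $1/8$. ∎

### B.4 Completion of the proof

**Part (a).** For given $T$ and $Q$, take $D$ large enough to satisfy the first three conditions of Lemma B.4. If $T\le cKV/G$ with $c$ small, the first bound of Lemma B.2 gives the fourth condition, and the method is not successful.

Next suppose that $T<k$, and take $D\ge4Q$. On $E$, there is some $j\le k$ for which no round has progress $j-1$. Until such a round occurs, the run $\Pi_j$ under $\mathbb P$ depends on $v_j$ only through at most $Q$ linear measurements. Lemma B.3 then gives $\mathbb P(E)\le kWe^{-D/14}$. Together with (8), the success probability tends to zero as $D\to\infty$. Hence $T\ge k$.

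**Part (b).** Since $n\ge2G$, we have $\log s\asymp\Lambda$ and $s\ge n/(2G)$. Take

$$D=\Big\lfloor\frac{V'\log s}{8C_3^2H}\Big\rfloor,$$

so that $\beta H\le\frac14\log s$. Recall that $T\ge k\ge2$. For large $C$, the third condition in (3) gives

$$D\ge320,\qquad D\asymp V\Lambda/H,\qquad16k(T+kD/8+1)\le e^{D/28}.$$

Lemma B.2 and the second condition in (3) give

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{2C_3^2DT}{V'}\Big(1+\frac G{\sqrt s}\Big)\le\frac{kD}{448}.$$

If $Q\le kD/8$, Lemma B.4 contradicts success. Hence

$$Q>\frac{kD}8\ge c\,\frac{KV\Lambda}H=c\,m\Lambda\,\frac TH .\qquad∎$$
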